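# Lipschitz Sampling in Stochastic Block-Coordinate Descent: Worst-Case Complexity from the Initial Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized proximal block-coordinate descent with $N$ blocks, sampled in proportion to their Lipschitz constants, has the rate $O(NL_{\rm avg}R_0^2/k)$ on convex problems after an initial phase. Here $R_0$ is the radius of the initial level set. We determine the cost of replacing $R_0$ by the initial distance to a solution. We consider exact unit steps and take the worst case over all convex problems and all Lipschitz constants. The error $\epsilon$ is measured relative to $\frac12NL_{\rm avg}\|x^0-x^*\|^2$, plus a regularizer term that vanishes in our examples. For every sufficiently small fixed $\epsilon$, the method needs $\exp(\Theta(N^{1/4}))$ iterations, while uniform sampling needs $O(N)$. Nonnegativity constraints suffice for the lower bound. Without a regularizer the complexity is polynomial in $N$, with degree asymptotic to $\log_2(1/\epsilon)$. For $\epsilon\le 2^{-N}$ it is $e^{\Theta(N)}/\epsilon$ in both cases. For all large $N$ and small $\epsilon$, our upper and lower bounds match up to constant factors in the exponent.

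## 1 Introduction

Our subject is the convex problem

$$\min_x\; F(x):=f(x)+\psi(x),\qquad \psi(x)=\sum_{i=1}^N\psi_i(x_i),\tag{1}$$

where $x$ is split into blocks $x_1,\dots,x_N$, the function $f$ is convex and differentiable, and each $\psi_i$ is convex, proper, and closed. We assume that a minimizer $x^*$ exists and write $F^*=F(x^*)$. With $U_i$ denoting the embedding of block $i$, we assume that

$$\|\nabla_if(x+U_ih)-\nabla_if(x)\|\le L_i\|h\|\quad\text{for all }x,h,$$

for constants $L_i>0$ with mean $L_{\rm avg}$.

Randomized block-coordinate descent (BCD) starts from $x^0\in\operatorname{dom}\psi$ and draws blocks $i_0,i_1,\dots$ independently from a distribution $p$. It sets $x^{k+1}=x^k+U_{i_k}d_{i_k}(x^k)$, where $d_i(x)$ minimizes

$$Q_i(d):=\nabla_if(x)^\top d+\tfrac12L_i\|d\|^2+\psi_i(x_i+d)-\psi_i(x_i).\tag{2}$$

This is Algorithm 2 of Lee and Wright [3] with exact subproblem solutions. The choice $p_i=L_i/(NL_{\rm avg})$ is called *Lipschitz sampling*. We write $\delta_k:=\mathbb E F(x^k)-F^*$.

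Two kinds of guarantees are available. Let $R_0$ be the largest distance to the solution set from a point with $F(x)\le F(x^0)$. Extending Nesterov's result [10] for $\psi\equiv0$, Lee and Wright [3] showed that Lipschitz sampling gives

$$\delta_k\le\frac{2NL_{\rm avg}R_0^2}{2N+k-\bar k_0}\qquad(k\ge\bar k_0),\tag{3}$$

where $\bar k_0$ depends only logarithmically on $\delta_0$. Their later analysis [4, proof of Theorem 6] avoids $R_0$ and gives, for any $p$,

$$\delta_k\le\frac1{k+1}\left(\sum_i\frac{L_i}{2p_i}\|x_i^0-x_i^*\|^2+\frac{\delta_0}{p_{\min}}\right).\tag{4}$$

Under Lipschitz sampling, the first term in (4) is $\frac12NL_{\rm avg}\|x^0-x^*\|^2$, but the second can be arbitrarily larger. It is natural to ask whether the two results can be combined, so that (3) holds with $\|x^0-x^*\|$ in place of $R_0$.

To make the question quantitative, define

$$\bar\psi_i(x_i):=\psi_i(x_i)-\psi_i(x_i^*)+\nabla_if(x^*)^\top(x_i-x_i^*)\ge0,$$

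$$D:=\tfrac12NL_{\rm avg}\|x^0-x^*\|^2+\sum_i\bar\psi_i(x_i^0)/p_i,$$

with $p$ the Lipschitz sampling distribution. Some term of the second kind is unavoidable, because $\delta_k\ge\sum_i(1-p_i)^k\bar\psi_i(x_i^0)$. It is zero when $\psi\equiv0$ and in all our examples.

Let $K(N,\epsilon)$ be the least $k\ge1$ such that Lipschitz sampling gives $\delta_k\le\epsilon D$ for every problem (1) with at most $N$ blocks, all valid constants $L_i$, and all $x^0,x^*$. Define $K_0(N,\epsilon)$ in the same way for problems with $\psi\equiv0$. A rate $O(D/k)$ would mean that $\epsilon K$ is bounded. Put

$$B:=\log_2(1/\epsilon),\qquad\bar B:=\min\{B,N\}.$$

For $N$ and $B$ above absolute thresholds, we prove the following.

1. For regularized problems,
$$K(N,\epsilon)=\epsilon^{-1}\exp\Theta\big(N^{1/4}\bar B^{3/4}\big).$$
The lower bound uses scalar blocks and the constraint $x\ge0$.

2. For non-regularized problems,
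$$K_0(N,\epsilon)=\epsilon^{-1}\exp\Theta\big(\bar B\log(2N/\bar B)\big).$$
If $B\to\infty$ and $N/B\to\infty$, then $K_0=(N/B)^{(1+o(1))B}$.

3. No initial phase whose length depends only on the $L_i$, the initial distance, and $\delta_0$ restores (3) with the initial distance. The constant in the $1/k$ rate remains exponential in $N$.

In comparison, uniform sampling reaches the same error $\epsilon D$ within $2N/\epsilon$ iterations. Lipschitz sampling can therefore be superpolynomially slower than uniform sampling at a fixed accuracy, and this requires a regularizer. The bound (3) shows no such difference between regularized and non-regularized problems.

In our examples the rarely sampled coordinates start at their optimal values. The algorithm itself moves the error into them, and then passes it to coordinates that are sampled more rarely still.

Section 2 collects basic estimates. Sections 3 and 4 treat the regularized and non-regularized cases. Section 5 discusses related work, and Section 6 concludes.

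## 2 Normalization and Basic Estimates

Subtract from $f$ its linearization at $x^*$, replace $\psi_i$ by $\bar\psi_i$, and use the variables $\sqrt{L_i}(x_i-x_i^*)$. These changes do not affect the iteration or the gaps $\delta_k$. They give a *normalized problem*, in which

$$L_i=1,\quad x^*=0,\quad f\ge0=f(0),\quad\psi_i\ge0=\psi_i(0),\quad D=\sum_i\frac{\frac12\|x_i^0\|^2+\psi_i(x_i^0)}{p_i}.$$

Conversely, a normalized problem with any positive distribution $p$ comes from a problem with $L_i=p_i$ under Lipschitz sampling. We therefore work with normalized problems and arbitrary $p$.

We use the notation

$$v_i(x):=-\min Q_i,\qquad\Gamma_i(x):=\nabla_if(x)^\top x_i+\psi_i(x_i),\qquad\|g\|_\infty:=\max_i\|g_i\|,$$

together with $g^t:=\nabla f(x^t)$, $d^t:=d_{i_t}(x^t)$, and $p(S):=\sum_{i\in S}p_i$. The letters $c,C$ denote positive absolute constants that may change from line to line.

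The first lemma consists of standard facts; compare [3, 4, 7, 10].

**Lemma 1.** *In a normalized problem, let $x\in\operatorname{dom}\psi$ and $g=\nabla f(x)$. Then:*

- *(a) $\frac12\|d_i(x)\|^2\le v_i(x)\le F(x)-F(x+U_id_i(x))\le F(x)$.*
- *(b) $-[g_i^\top h+\psi_i(x_i+h)-\psi_i(x_i)]\le\alpha v_i(x)+\|h\|^2/(2\alpha)$ for all $h$ and all $\alpha\ge1$.*
- *(c) $\frac12\|x_i+d_i(x)\|^2-\frac12\|x_i\|^2\le v_i(x)-\Gamma_i(x)$.*
- *(d) $\frac12\|\nabla f(y)-g\|_\infty^2\le f(y)-f(x)-g^\top(y-x)$ for all $y$. In particular, $\|\nabla f(y)\|_\infty^2\le2f(y)$.*
- *(e) $F(x)\le\sum_i\Gamma_i(x)$ and $\delta_0\le D$.*

*Proof.* Strong convexity gives $Q_i(h)\ge-v_i+\frac12\|h-d_i\|^2$. Taking $h=0$ gives the first inequality in (a), and taking $h=-x_i$ gives (c). The rest of (a) follows from block smoothness and $F\ge0$. For (b), use $-v_i\le Q_i(h/\alpha)$ and convexity of $\psi_i$.

For (d), the function $f(\cdot)-g^\top(\cdot)$ is minimized at $x$. A gradient step from $y$ in block $i$ lowers it by at least $\frac12\|\nabla_if(y)-g_i\|^2$.

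The first claim in (e) is convexity of $f$. By (d), $\sqrt{2f}$ is 1-Lipschitz in the norm $\sum_i\|x_i\|$. Hence $f(x)\le\frac12(\sum_i\|x_i\|)^2\le\sum_i\|x_i\|^2/(2p_i)$, which gives the second claim. ∎

By (a), $F(x^t)$ is nonincreasing along every run, and

$$\rho_t:=\mathbb E\sum_ip_iv_i(x^t)\le\delta_t-\delta_{t+1}.$$

By (e) and (4), uniform sampling gives $\delta_k\le2ND/(k+1)$, with $D$ still computed from Lipschitz sampling. This is the comparison quoted in the introduction.

The next lemma lets us treat frequently and rarely sampled blocks separately.

**Lemma 2.** *For every set $S$ of blocks and every $t$,*

$$\tfrac34F(x^t)\le\sum_{i\notin S}\Gamma_i(x^t)+5p(S)D+\sum_{s<t:\ i_s\in S}\|g^t-g^s\|_\infty\|d^s\|.\tag{5}$$

*The term with index $s$ in the last sum is at most $4F(x^s)$.*

*Proof.* For $i\in S$, write

$$\Gamma_i(x^t)=(g_i^t)^\top x_i^0+\psi_i(x_i^0)+\sum_{s<t:\ i_s=i}\big[(g_i^t)^\top d^s+\psi_i(x_i^{s+1})-\psi_i(x_i^s)\big].$$

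Since $Q_i(d^s)\le0$, each bracket is at most $(g_i^t-g_i^s)^\top d^s$. We also have $\sum_{i\in S}\|x_i^0\|\le\sqrt{2p(S)D}$. By Lemma 1(d), the terms involving $x^0$ therefore sum to at most

$$2\sqrt{F(x^t)p(S)D}+p(S)D\le\tfrac14F(x^t)+5p(S)D.$$

Now (5) follows from Lemma 1(e). For the last claim, each of $\|g^t\|_\infty$, $\|g^s\|_\infty$, and $\|d^s\|$ is at most $\sqrt{2F(x^s)}$. ∎

## 3 Complexity Analysis: Regularized Case

### 3.1 Lower Bound

The example is a chain of groups of coordinates. A coordinate is sampled 32 times less often than one in the preceding group. Each group hands its error to the next, and most handovers lose only a fraction $O(\theta)$ of it.

**Lemma 3.** *Let $J\ge1$ be an integer and $0<\theta\le2^{-5}$. There are a distribution $p$ on at most $2^{11}J\theta^{-3}$ scalar blocks, with $2^{-25}\le32^Jp_{\min}\le2^{-24}$, and a nonzero point $x^0\ge0$ with the following property. For every $k\ge1$, some normalized problem in which $\psi$ is the indicator of $\{x\ge0\}$ satisfies*

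$$\delta_k\ge c\,e^{-32J\theta}\min\{1,32^J/k\}\,D.$$

*Proof.* **The problem.** For $0\le l\le J$, set

$$\theta_l=\max\{\theta,\,2^{-5-l},\,2^{-5-(J-l)}\},\qquad m_l=\lceil2^9\theta_l^{-3}\rceil,\qquad b_l=\sqrt{\theta_l/2}.$$

Neighboring values of $\theta_l$ differ by a factor of at most 2. Also $m_0=m_J=2^{24}$ and $m_l\le2^{24}8^l$.

Group $I_l$ has $m_l$ coordinates, each with probability $\hat p_l=32^{-l}\hat p_0$. The condition $\sum_lm_l\hat p_l=1$ gives $2^{-25}\le\hat p_0\le2^{-24}$. Let $x^0$ equal 1 on $I_0$ and 0 elsewhere, so that $D\le2^{48}$.

Define $y_l=b_l\sum_{i\in I_l}x_i$, and $r_l=y_l-\theta_ly_{l+1}$ for $l<J$. With $\nu=2^{-24}\min\{1,32^J/k\}$, let

$$f(x)=h(r)+\tfrac12\nu y_J^2,\qquad h(r)=\max_{\pi\ge0}\Big\{\sum_{l<J}\pi_lr_l-\tfrac12\Big(\sum_{l<J}\pi_l\Big)^2-\tfrac12\sum_{l<J}\theta_l\pi_l^2\Big\}.$$

Then $f$ is convex and $f\ge0=f(0)$. As the conjugate of a strongly convex function, $h$ is 1-smooth in the norm $(\sum_lr_l^2/\theta_l)^{1/2}$. Thus a coordinate in $I_l$ has Lipschitz constant at most $b_l^2(1/\theta_l+2^{-5}+\nu)\le1$.

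Let $\pi$ be the maximizer and $\sigma=\sum_{l<J}\pi_l$. The optimality conditions give

$$\theta_l\pi_l=(r_l-\sigma)_+,\qquad r_l\le(1+\theta_l)\sigma,\qquad\tfrac12\sigma^2\le h=\tfrac12\sigma^2+\tfrac12\sum_{l<J}\theta_l\pi_l^2\le\tfrac{33}{64}\sigma^2.\tag{6}$$

Put $\pi_J=\nu y_J$, which is not counted in $\sigma$, and read $\theta_{-1}\pi_{-1}$ as zero. A draw of $i\in I_l$ replaces $x_i$ by $(x_i-g_i)_+$, where

$$g_i=b_l(\pi_l-\theta_{l-1}\pi_{l-1}).\tag{7}$$

**Stages.** Let $\tau_0=0$, and let $\tau_{j+1}$ be the first $t\ge\tau_j$ at which $y_{j+1}>\sigma$; it may be infinite. For $j<J$, stage $j$ consists of the times $\tau_j\le t<\tau_{j+1}$.

All groups beyond $I_{j+1}$ remain zero up to and including time $\tau_{j+1}$. Indeed, while they are zero and $y_{j+1}\le\sigma$, (6) gives $\pi_l=0$ for $j<l<J$. Their partial derivatives (7) then vanish, and the claim follows by induction. In particular, a single iteration cannot end two stages.

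For $j<J$, define

$$Y_j=y_j+\theta_jy_{j+1},\qquad H_j=\tfrac12\sum_{l\le j+1}2^{l-j-1}\|x_{I_l}\|^2,\qquad\Psi_j=\tfrac12Y_j^2-\tfrac12(F+H_j).$$

Since $Y_j=r_j+2\theta_jy_{j+1}$, (6) implies

$$0\le Y_j\le(1+3\theta_j)\max\{\sigma,y_{j+1}\}.\tag{8}$$

**Within a stage.** Fix a time in stage $j$. Let $\Delta$ denote the change in one iteration and $\mathbb E'$ the conditional expectation over that iteration.

A draw can at worst reset a coordinate to zero, so $\mathbb E'\Delta y_j\ge-\hat p_jy_j$. This is the step that needs the constraint. For the next group, (7) gives

$$\theta_j\mathbb E'\Delta y_{j+1}\ge\theta_jm_{j+1}\hat p_{j+1}b_{j+1}^2(\theta_j\pi_j-\pi_{j+1})\ge2\hat p_j\pi_j-\hat p_j\theta_jy_{j+1}.$$

Here we used $m_{j+1}b_{j+1}^2\theta_j^2\ge64$. We also used that $\pi_{j+1}=0$ unless $j+1=J$, in which case $m_J\pi_J\le y_J$. Since $Y_j\le2\sigma$ by (8), we obtain $\mathbb E'\Delta Y_j\ge-2\hat p_j(\sigma-\pi_j)$. Therefore

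$$\mathbb E'\Delta(\tfrac12Y_j^2)\ge Y_j\,\mathbb E'\Delta Y_j\ge-4\hat p_j\sigma(\sigma-\pi_j).\tag{9}$$

By Lemma 1(a) and (c), a draw of $i\in I_l$ with $l\le j+1$ changes $F+H_j$ by at most $-2^{l-j-1}g_ix_i$. The weights $w_l=2^{l-j-1}\hat p_l$ decrease in $l$, and $w_l\ge8\hat p_j$ for $l<j$. Moreover, $r_l\ge\sigma$ whenever $\pi_l>0$ and $l<J$. Hence

$$\mathbb E'\Delta(F+H_j)\le-\sum_{l\le j+1}w_ly_l(\pi_l-\theta_{l-1}\pi_{l-1})\le-\sum_{l\le j}w_l\pi_lr_l\le-8\hat p_j\sigma(\sigma-\pi_j).$$

Together with (9), this shows that $\mathbb E'\Delta\Psi_j\ge0$.

**Between stages.** At time $\tau_{j+1}$, put $a=\frac12y_{j+1}^2$. By (8), $\frac12Y_j^2\le(1+7\theta_j)a$. If $j+1<J$, we also have $Y_{j+1}=y_{j+1}$, $H_{j+1}=\frac12H_j$, and $F=h\le\frac{33}{32}a$. It follows that

$$\Psi_{j+1}-(1-16\theta_j)\Psi_j\ge9\theta_ja-8\theta_jF+(\tfrac14-8\theta_j)H_j\ge0.$$

If $j+1=J$, we have $\Psi_j\le y_J^2$.

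Let $P_j=\prod_{l<j}(1-16\theta_l)$. Define $M_t=\Psi_j(x^t)/P_j$ during stage $j$, and $M_t=y_J(x^{\tau_J})^2/P_J$ for $t\ge\tau_J$. The preceding inequalities show that $M_t$ is a submartingale. Initially $y_0=2^{21}$, $F\le\frac12y_0^2$, and $H_0=2^{22}$. Thus

$$\mathbb EM_k\ge M_0\ge2^{39}\ge2^{-9}D.$$

**The gap at time $k$.** If $\tau_J>k$, then (6) and (8) give $P_JM_k\le2\sigma^2\le4F(x^k)$.

For the event $\tau_J\le k$, note that at every time (7) gives

$$\mathbb E'\Delta y_J\ge-m_J\hat p_J\nu y_J\ge-y_J/(2k).$$

Conditional on the history up to $\tau_J$, the mean of $y_J(x^k)$ is therefore at least $\frac12y_J(x^{\tau_J})$. By Jensen's inequality, the conditional mean of $F(x^k)$ is at least $\frac\nu8P_JM_k$.

Combining the two events gives $\delta_k\ge\frac\nu8P_J\,\mathbb EM_k$. Finally, $P_J\ge\exp(-32\sum_{l<J}\theta_l)\ge e^{-4-32J\theta}$. ∎

### 3.2 Upper Bounds

The example uses about $\theta^{-3}$ coordinates per time scale to lose only a fraction $\theta$ of the gap. We now show that no problem does better. For $T$ a power of two, define a discounted sum of past decreases:

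$$\Lambda(T):=T^{-1/4}D+\sum_{s<2T}w_s(\delta_s-\delta_{s+1}),\qquad w_s:=\Big(\frac{s+1}T\Big)^{1/4}.$$

**Lemma 4.** *Let $T=2^j$ with $j\ge0$, let $0<\beta\le\frac14$, and put $\alpha_i=p_iT/\beta$. If*

$$\sum_i\min\{\alpha_i,1/\alpha_i\}\le\beta^{-3},\tag{10}$$

*then $\delta_{2T}\le C\Lambda(T)/\beta$.*

*Proof.* Write $\delta=\delta_{2T}$, $\Lambda=\Lambda(T)$, and $\Lambda_l=2^{(j-l)/4}\Lambda$. Since $w_s$ increases,

$$\delta_s\le\delta+\Lambda/w_s\qquad(s<2T).\tag{11}$$

For $0\le l\le j$, choose $t_l\in\{2^l-1,\dots,2^{l+1}-2\}$ with the smallest $\rho_{t_l}$. These times are deterministic and $t_0=0$. By (11),

$$2^l\rho_{t_l}\le\Lambda_l,\qquad\delta_{t_l}\le\delta+\Lambda_l.\tag{12}$$

We take expectations in (5) with $t=t_j$ and $S=\{i:\alpha_i<1\}$. The left side is at least $\frac34\delta$. By (10), $p(S)\le1/(\beta^2T)$, so $p(S)D\le\sqrt{p(S)}\,D\le\Lambda/\beta$. It now suffices to bound each of the two sums in (5), in expectation, by $\frac14\delta+C\Lambda/\beta$.

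**Blocks outside $S$.** Lemma 1(b) with $h=-x_i^t$ gives

$$\Gamma_i(x^t)\le\alpha_iv_i(x^t)+\|x_i^t\|^2/(2\alpha_i).$$

The first terms have total expectation at most $T\rho_t/\beta\le\Lambda/\beta$.

For the second terms, let $\rho_{i,s}=p_i\mathbb Ev_i(x^s)$. The vector $x_i^t$ is the sum of $x_i^0$, the drift $\sum_{s<t}p_id_i(x^s)$, and a martingale with second moment at most $2\sum_{s<t}\rho_{i,s}$. Since $\sum_{s<t}1/w_s\le3T$, the Cauchy–Schwarz inequality bounds the second moment of the drift by $6p_iT\sum_{s<t}w_s\rho_{i,s}$. Hence

$$\frac{\mathbb E\|x_i^t\|^2}{2\alpha_i}\le\frac{3\beta}T\frac{\|x_i^0\|^2}{2p_i}+9\beta\sum_{s<t}w_s\rho_{i,s}+\frac3{\alpha_i}\sum_{s<t}\rho_{i,s}.$$

Summed over $i\notin S$, the first two terms contribute at most $9\beta\Lambda$. In the third term, the indices with $w_s\ge\beta/\alpha_i$ contribute at most $3\Lambda/\beta$ in total.

The remaining indices satisfy $s+1<T(\beta/\alpha_i)^4$. By $\rho_{i,s}\le p_i\delta_s$, (11), and (10), they contribute at most

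$$\sum_{i\notin S}3\beta\Big[\delta(\beta/\alpha_i)^4+\tfrac43\Lambda(\beta/\alpha_i)^3\Big]\le3\beta^2\delta+4\beta\Lambda.$$

Since $3\beta^2\le\frac14$, the first sum in (5) has the required bound.

**Blocks in $S$.** For $l<j$, call the times $t_l\le s<t_{l+1}$ epoch $l$. Let $n_l$ be the number of draws from $S$ in this epoch, let $\bar n_l=\mathbb En_l$, and put

$$X_l=F(x^{t_l})-F(x^{t_{l+1}}),\qquad W_l=\sum_{t_l\le s<t_{l+1}}v_{i_s}(x^{t_l}).$$

The epoch has length at most $2^{l+2}$. By (12) and the bound on $p(S)$,

$$\mathbb EX_l\le\Lambda_l,\qquad\mathbb EW_l\le4\Lambda_l,\qquad\sqrt{\bar n_l}\,\Lambda_l\le2\cdot2^{-(j-l)/4}\Lambda/\beta.\tag{13}$$

We first bound the movement of the gradient within an epoch. Let $x=x^{t_l}$ and $y=x^s$ with $t_l\le s\le t_{l+1}$, and let $k_i$ count the draws of block $i$ between these iterates. Lemma 1(d), followed by Lemma 1(b) with $\alpha=k_i$, gives

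$$\tfrac12\|g^s-g^{t_l}\|_\infty^2\le F(y)-F(x)+\sum_{i:\,k_i\ge1}\Big(k_iv_i(x)+\frac{\|y_i-x_i\|^2}{2k_i}\Big)\le W_l.$$

The last step holds because the quadratic terms sum to at most $\sum_{t_l\le u<s}\frac12\|d^u\|^2\le F(x)-F(y)$.

Consequently, for $s$ in epoch $l$,

$$\|g^t-g^s\|_\infty\le\min\Big\{G_l,\ 2\sqrt{2F(x^{t_l})}\Big\},\qquad G_l:=2\sum_{l\le u<j}\sqrt{2W_u}.$$

Minkowski's inequality and (13) give $\mathbb EG_l^2\le C\Lambda_l$.

The steps taken in $S$ during epoch $l$ have total length at most $\sqrt{2n_lX_l}$. Write $\sqrt{n_l}\le\sqrt{\bar n_l}+\xi_l$, where $\xi_l=(\sqrt{n_l}-\sqrt{\bar n_l})_+$. The variable $\xi_l$ is independent of $x^{t_l}$. Since $n_l$ is binomial, its variance is at most $\bar n_l$, and so $\mathbb E\xi_l^2\le\min\{\bar n_l,1\}\le\sqrt{\bar n_l}$.

By the Cauchy–Schwarz inequality and (12), the expected contribution of epoch $l$ to (5) is at most

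$$\sqrt{2\bar n_l}\,\mathbb E\big[G_l\sqrt{X_l}\big]+4\,\mathbb E\Big[\xi_l\sqrt{F(x^{t_l})X_l}\Big]\le C\sqrt{\bar n_l}\,\Lambda_l+4\big(\delta\sqrt{\bar n_l}\,\Lambda_l\big)^{1/2}.$$

By (13), the sum over $l$ is at most $C\Lambda/\beta+C\sqrt{\delta\Lambda/\beta}\le\frac14\delta+C\Lambda/\beta$. ∎

For very small $\epsilon$, we need a $1/k$ rate whose constant does not depend on $p$.

**Lemma 5.** *Every normalized problem satisfies $\delta_k\le8N\,23^ND/(k+1)$.*

*Proof.* For a set $A$ of blocks, let $\tau_A=\min\{t:i_t\in A\}$, with $\tau_\emptyset=\infty$, and define

$$\Phi_A=\mathbb E\sum_{t\le\tau_A}F(x^t).$$

For $i\notin A$, conditioning on the draws before time $t$ and summing over $t$ gives

$$\mathbb E\big[F(x^{\tau_{\{i\}}});\ \tau_{\{i\}}<\tau_A\big]=p_i\Phi_{A\cup\{i\}}.\tag{14}$$

Let $\lambda=p(A)$ and $S=\{i:p_i\le\lambda\}\supseteq A$. We sum (5) over $t\le\tau_A$ up to a finite horizon, take expectations, and let the horizon grow. There are three kinds of terms.

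The terms $5p(S)D$ contribute at most $5ND$. They vanish if $A=\emptyset$, and otherwise $p(S)\le N\lambda$ and $\mathbb E(\tau_A+1)=1/\lambda$.

For $i\notin S$, the expected sum of $\Gamma_i(x^t)$ is $1/p_i$ times its expected sum over the times at which $i$ is drawn. We telescope Lemma 1(c) over those times. The sum of the $v_i$ is at most the gap at the first such time. By (14), the contribution of $i$ is at most $\|x_i^0\|^2/(2p_i)+\Phi_{A\cup\{i\}}$.

In the last sum of (5), only blocks $i\in S\setminus A$ occur. A draw of $i$ at time $s<\tau_A$ adds at most $4F(x^s)$ to each later inequality, and the expected number of these is $1/\lambda$. Given a first draw of $i$ before $\tau_A$, the expected total number of such draws is $1+p_i/\lambda\le2$. By monotonicity of $F$ and (14), the contribution of $i$ is at most $8(p_i/\lambda)\Phi_{A\cup\{i\}}$.

In both cases the coefficient of $\Phi_{A\cup\{i\}}$ is at most $16p_i/(\lambda+p_i)$. Multiplying by $4/3$, we obtain

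$$\Phi_A\le8ND+22\sum_{i\notin A}\frac{p_i}{p(A)+p_i}\Phi_{A\cup\{i\}}.$$

For any set of $m$ blocks, the products $\prod_{l=1}^mp_{a_l}/(p_{a_1}+\dots+p_{a_l})$ sum to 1 over its orderings $(a_1,\dots,a_m)$. This follows by induction, summing over the last element. Expanding the recursion therefore gives

$$(k+1)\delta_k\le\Phi_\emptyset\le8ND\sum_A22^{|A|}=8N\,23^ND.\qquad∎$$

### 3.3 Iteration Complexity

**Theorem 1.** *There are absolute constants $c,C,N_0,B_0>0$ such that, for $N\ge N_0$ and $B\ge B_0$,*

$$c\,N^{1/4}\bar B^{3/4}\le\log\big(\epsilon K(N,\epsilon)\big)\le C\,N^{1/4}\bar B^{3/4}.$$

*The lower bound holds already for scalar blocks and the constraint $x\ge0$.*

*Proof.* For the lower bound, apply Lemma 3 with

$$\theta=2^{-5}(\bar B/N)^{1/4},\qquad J=\lfloor2^{-11}N\theta^3\rfloor.$$

Then $32J\theta\le\min\{J,B/4\}$, so $ce^{-32J\theta}>\epsilon$ for large $B_0$. The inequality $\delta_k\le\epsilon D$ thus requires $\epsilon k\ge c(32/e)^J$. Since $J=\lfloor2^{-26}N^{1/4}\bar B^{3/4}\rfloor$, the claim follows for large $N_0$.

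If $B\ge N$, the upper bound follows from Lemma 5. Otherwise take $\beta=\frac14(B/N)^{1/4}$ and let $Z(T)=\Lambda(T)+2\delta_{2T}$. Then $Z(1)\le5D$. The definition of $\Lambda$ gives $\Lambda(2T)\le2^{-1/4}\Lambda(T)+2(\delta_{2T}-\delta_{4T})$, so

$$Z(2T)\le Z(T)-(1-2^{-1/4})\Lambda(T).$$

Thus $Z$ never increases. Whenever (10) holds, Lemma 4 gives $Z(2T)\le(1-c\beta)Z(T)$.

For each $i$, the sum of $\min\{\alpha_i,1/\alpha_i\}$ over $T=1,2,4,\dots$ is at most 4. Hence (10) fails for at most $4N\beta^3$ values of $T$, and

$$\delta_{2^{j+1}}\le3D\exp\big(-c\beta(j-4N\beta^3)\big).$$

The right side is at most $\epsilon D$ for some $j=O(N\beta^3+B/\beta)=O(N^{1/4}B^{3/4})$. ∎

Lemma 3 also shows that the second term of (4) is needed. With $J\ge32$ and $\theta=1/J$, it gives $\delta_k\ge c\,\delta_0/(p_{\min}k)$ for all $k\ge32^J$, using $O(J^4)$ coordinates. That term is thus attained up to an absolute constant even when it exceeds the distance term by a factor of order $32^J$.

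## 4 Complexity Analysis: Non-Regularized Case

When $\psi\equiv0$, the unit-step and short-step methods of [3] (Algorithms 2 and 3 there) coincide for exact subproblem solutions. The results of this section apply to both. A handover now loses about half of the error, but it can move the rest to a much slower time scale.

**Lemma 6.** *Let $1/\theta\ge12$, $J\ge1$, and $m\ge\theta^{-13}$ be integers, and put $q=\theta^8m$ and $\gamma=(1-6\theta)/2$. There are a distribution $p$ on $1+Jm$ scalar blocks and a nonzero point $x^0$ such that, for every $k\ge1$, some normalized problem with $\psi\equiv0$ satisfies*

$$\delta_k\ge c\,\theta^5\gamma^J\min\{1,q^J/k\}\,D.$$

*The value $\delta_0$ does not depend on $k$.*

*Proof.* **The problem.** Take a group $I_0$ of size one and groups $I_1,\dots,I_J$ of size $m$. Give $I_0$ the weight $\theta^5$, and each coordinate of $I_l$, $l\ge1$, the weight $q^{1-l}/m$. Let $p$ be proportional to these weights, whose total lies in $[1,2]$. Start from the unit vector of $I_0$. Then $D\le\theta^{-5}$, and each coordinate of $I_J$ has probability at most $q^{-J}$.

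Write $z_l=x_{I_l}$ and $y_l=\sum_{i\in I_l}x_i$. Let $\mathcal C=\{(z,t):\|z\|\le\sqrt\theta\,t\}$, in the appropriate dimension, and $\nu=\frac14\min\{1,q^J/k\}$. Define

$$f(x)=\frac1{2(1+\theta)}\Big[\sum_{l<J}\operatorname{dist}^2\big((z_l,\sqrt\theta\,y_{l+1}),\mathcal C\big)+\nu\|z_J\|^2\Big].$$

Half the squared distance to a closed convex set is convex and 1-smooth, so this problem is normalized.

Put $\kappa=(1+\theta)^{-2}$, $r_l=(\|z_l\|-\theta y_{l+1})_+$, and $r_{-1}=0$. For $x\ge0$, the $l$th distance term of $f$ equals $\frac12\kappa r_l^2$. A draw of $i\in I_l$ therefore acts as

$$x_i\leftarrow(1-\omega_l)x_i+\kappa\theta r_{l-1}.\tag{15}$$

Here $\omega_l=\kappa r_l/\|z_l\|\in[0,1]$ for $l<J$, read as zero if $z_l=0$, and $\omega_J=\nu/(1+\theta)$. In particular, the iterates remain nonnegative.

**A favorable order of draws.** Generate the draws by independent Poisson clocks whose rates are the weights. Let $n=\theta^{-3}$ and $T_l=\theta^{-4}q^{l-1}$. For $l\ge1$, call the first $n$ draws from $I_l$ *marked*. Let $E_l$ be the event that

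1. no draw from $I_l$ occurs before $T_{l-1}$;
2. all marked draws from $I_l$ occur before $T_l$;
3. no coordinate chosen in one of these marked draws is drawn again before $T_{l+1}$.

By union bounds and Markov's inequality, the failure probabilities are at most $\theta^{-4}/q$, $nq^{l-1}/T_l$, and $nT_{l+1}q^{1-l}/m$. Each is at most $\theta$.

Let $E_0$ be the event that $I_0$ is not drawn before $T_1$. It fails with probability at most $\theta$. The events $E_0,\dots,E_J$ are independent, so all of them hold with probability at least $(1-3\theta)^{J+1}$.

**One handover.** Assume that all these events hold, and that $\|z_l\|\ge a$ during the marked draws from $I_{l+1}$. These draws hit distinct coordinates, each zero beforehand. By (15), the values $u_1,\dots,u_n$ assigned to them satisfy

$$u_s\ge\kappa\theta\big(a-\theta(u_1+\dots+u_{s-1})\big).$$

By induction, their partial sums dominate those of the decreasing sequence $u_s^*=\kappa\theta a(1-\kappa\theta^2)^{s-1}$. Summation by parts gives $\sum_su_su_s^*\ge\sum_s(u_s^*)^2$. By the Cauchy–Schwarz inequality,

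$$\sum_su_s^2\ge\sum_s(u_s^*)^2\ge\tfrac12\kappa a^2(1-e^{-2\kappa/\theta})\ge\tfrac12(1-3\theta)a^2.$$

These values stay in place throughout the marked draws from the next group. Starting from $a=1$, we conclude that $\|z_J\|^2$ reaches $((1-3\theta)/2)^J$.

**The gap at time $k$.** Let $\tau$ be the first iteration at which $\|z_J\|^2$ is at least this value. We have shown that $\Pr(\tau<\infty)\ge(1-3\theta)^{J+1}$. By (15), each iteration multiplies $\|z_J\|^2$ by at least $1-2\nu q^{-J}\ge1-1/(2k)$ in conditional expectation. Since $f(x^k)\ge f(x^{\tau+k})$ when $\tau<\infty$,

$$\delta_k\ge\frac\nu{4(1+\theta)}(1-3\theta)^{J+1}\Big(\frac{1-3\theta}2\Big)^J.$$

The claim follows from $(1-3\theta)^2\ge1-6\theta$ and $D\le\theta^{-5}$. ∎

The next bound shows that the factor $1/2$ per handover cannot be improved.

**Lemma 7.** *If $\psi\equiv0$, then for all integers $k\ge2$ and $J\ge1$,*

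$$\delta_k\le3D\Big(\frac12+\frac{1+N/J}{k^{1/J}}\Big)^J.$$

*Proof.* Here $d_i=-\nabla_if$ and $v_i=\frac12\|\nabla_if\|^2$. For $0<\lambda\le1$, define

$$\Phi(\lambda)=\sum_{t\ge0}(1-\lambda)^t\delta_t,\qquad V_i(\lambda)=\sum_{t\ge0}(1-\lambda)^t\,\mathbb Ev_i(x^t)\le\Phi(\lambda).$$

We first prove that

$$\Phi(\lambda)\le G(\lambda):=2D+\sum_i\frac{p_i}{p_i+\lambda}V_i(\lambda).\tag{16}$$

We compare $x^t$ with a sequence that absorbs the sampling noise of the rare blocks. Let $\chi_i=\lambda/(p_i+\lambda)$ and $z^0=0$, and set

$$z^{t+1}=z^t+a^t-\chi_{i_t}U_{i_t}g^t_{i_t},\qquad a^t=\sum_ip_i\chi_iU_ig_i^t.$$

Let $\mathbb E'$ denote expectation over $i_t$. Block smoothness at $z^t+a^t$, followed by convexity, gives

$$\begin{aligned}\mathbb E'f(z^{t+1})&\le f(z^t+a^t)-\nabla f(z^t+a^t)^\top a^t+\sum_ip_i\chi_i^2v_i(x^t)\\&\le f(z^t)+\sum_ip_i\chi_i^2v_i(x^t).\end{aligned}$$

Hence $\sum_t(1-\lambda)^t\,\mathbb Ef(z^t)\le\sum_ip_i\chi_i^2V_i(\lambda)/\lambda$.

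Next let $\mathcal R_t=\sum_i\|x_i^t-z_i^t\|^2/(2p_i)$, so that $\mathcal R_0=D$. The increment of $x_i-z_i$ has conditional mean $-p_ig_i^t$ and second moment at most $(p_i^2+p_i(1-\chi_i)^2)\|g_i^t\|^2$. By convexity,

$$\mathbb E'\mathcal R_{t+1}-\mathcal R_t\le f(z^t)-f(x^t)+\sum_i\big(p_i+(1-\chi_i)^2\big)v_i(x^t).$$

Take expectations, multiply by $(1-\lambda)^t$, and sum. Since $\sum_t\rho_t\le D$ and $(1-\chi_i)^2+p_i\chi_i^2/\lambda=p_i/(p_i+\lambda)$, we obtain (16).

Now define $n(\lambda)=\sum_ip_i/(p_i+\lambda)\in[0,N]$ and

$$\bar\delta(\lambda)=\lambda\sum_t(1-\lambda)^t\delta_{t+1}=\delta_0-\sum_t(1-\lambda)^t(\delta_t-\delta_{t+1}).$$

For $\lambda<\mu$, the bound $\rho_t\le\delta_t-\delta_{t+1}$ gives $\sum_ip_i(V_i(\lambda)-V_i(\mu))\le\bar\delta(\mu)-\bar\delta(\lambda)$. Using also $V_i(\mu)\le G(\mu)$, we get

$$G(\lambda)-G(\mu)\le\big(n(\lambda)-n(\mu)\big)G(\mu)+\frac{\bar\delta(\mu)-\bar\delta(\lambda)}\lambda.$$

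Let $Z(\lambda)=\lambda G(\lambda)+\bar\delta(\lambda)$. By (16), $\bar\delta(\lambda)\le\lambda G(\lambda)$, so $\bar\delta\le Z/2$. The last display then yields

$$Z(\lambda)\le Z(\mu)\Big(\frac12+\frac\lambda\mu\big(1+n(\lambda)-n(\mu)\big)\Big).$$

Apply this inequality along $\lambda_j=k^{-j/J}$, $j=0,\dots,J$. The increments of $n$ sum to at most $N$, and $Z(1)\le2D+\rho_0+\delta_1\le3D$. By the inequality of arithmetic and geometric means, $Z(1/k)$ is at most the claimed bound. Finally,

$$Z(1/k)\ge2\bar\delta(1/k)\ge2\big(1-(1-1/k)^k\big)\delta_k\ge\delta_k.\qquad∎$$

**Theorem 2.** *The following statements hold. The lower bounds use only scalar blocks.*

1. *There are absolute constants $c,C,N_0,B_0>0$ such that, for $N\ge N_0$ and $B\ge B_0$,*
$$c\,\bar B\log(2N/\bar B)\le\log\big(\epsilon K_0(N,\epsilon)\big)\le C\,\bar B\log(2N/\bar B).$$
2. *If $B\to\infty$ and $N/B\to\infty$, then $\log K_0(N,\epsilon)=(1+o(1))B\log(N/B)$.*
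3. *For all $N$ and $0<\epsilon<1$, we have $K_0(N,\epsilon)\le(2N+2J)^J$ with $J=\lceil B\rceil+4$.*

*Proof.* For Part 3, Lemma 7 with $k=(2N+2J)^J$ gives $\delta_k\le3e\,2^{-J}D\le\epsilon D$.

For the other upper bounds, fix $0<\zeta\le\frac14$ and let

$$J=\left\lceil\frac{B+2}{-\log_2(\frac12+\zeta)}\right\rceil\ge B.$$

Lemma 7 gives $K_0\le\lceil((1+N/B)/\zeta)^J\rceil$. With $\zeta=\frac14$, this proves the upper bound in Part 1 for $B\le N$, and Lemma 5 covers $B\ge N$. Taking the limit in Part 2 and then letting $\zeta\to0$ proves the upper bound there.

For the lower bounds, apply Lemma 6 with $m=\lfloor(N-1)/J\rfloor$. If $m\ge\theta^{-13}$ and $c\theta^5\gamma^J>\epsilon$, then

$$K_0\ge c\theta^5(\gamma q)^J/\epsilon\ge q^J.$$

In Part 1, take $\theta=1/12$ and $J=\lfloor\frac12 12^{-13}\bar B\rfloor$. For large $N_0$ and $B_0$, both conditions hold. Moreover $m\ge12^{13}N/\bar B$, so $\gamma q\ge2N/\bar B$, which gives the claim.

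In Part 2, fix $\theta$ and take the largest $J$ with $c\theta^5\gamma^J>\epsilon$. Then $J=B/\log_2(1/\gamma)-O_\theta(1)$ and $\log q=\log(N/B)+O_\theta(1)$. Since $\gamma\to\frac12$ as $\theta\to0$, the claim follows. ∎

We can now rule out a version of (3) with the initial distance, even after a long initial phase.

**Corollary 1.** *For every large $N$, there are constants $L_i$ for at most $N$ scalar blocks, points $x^0\ne x^*$, and a value $\delta_0$ with the following property. For every sufficiently large $k$, some smooth convex function with these data satisfies, under Lipschitz sampling,*

$$\delta_k\ge e^{cN}\,\frac{\big(\sum_iL_i\big)\|x^0-x^*\|^2}k.$$

*Proof.* Use Lemma 6 with $\theta=1/12$, $m=12^{13}$, and $J=\lfloor(N-1)/m\rfloor$. Then $\gamma q=12^5/4>1$, and only $\nu$ depends on $k$. ∎

Neither example relies on overestimated Lipschitz constants. Adding $\frac12a_i\min\{x_i,0\}^2$ to $f$ does not change the nonnegative iterates. By continuity, $a_i\ge0$ can be chosen so that $L_i$ is the smallest valid constant.

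Both examples also have a unique minimizer and are positively homogeneous of degree two. Their level sets are therefore bounded, as [3] assumes.

## 5 Related Work

Level-set bounds for randomized BCD were proved by Nesterov [10] for smooth problems and by Richtárik and Takáč [12] for regularized problems. Lee and Wright [3] obtained the improvement from $L_{\max}$ to $L_{\rm avg}$ in the regularized case. Our examples are consistent with these results, because their level sets are very large compared with the initial distance.

Nesterov's rate is sometimes quoted as $O(\sum_iL_i\|x^0-x^*\|^2/k)$, for example in the comparison table of [1]. Corollary 1 shows that this form is false in general, by a factor exponential in $N$. This does not affect the accelerated method that is the subject of [1].

Bounds in terms of the initial distance and initial gap are known for uniform sampling [7, 10]. For arbitrary sampling, the closest result is (4), from [4], where an $o(1/k)$ rate is also proved for each fixed problem. That rate is compatible with Corollary 1, in which the function depends on $k$. Qu and Richtárik [11] analyze a different iteration, with auxiliary sequences, whose nonaccelerated proximal bound also depends on $p_{\min}$. Hanzely and Richtárik [2] observe that, for minibatches, favoring coordinates with large constants can worsen the rate. We know of no earlier initial-distance bound for (2) that is uniform in $p$, and of no earlier lower bound of the kind proved here.

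Our proofs use several familiar devices. The function $h$ in Lemma 3 is a homogeneous variant of Nesterov's smoothing [9], and chains of variables are standard in first-order lower bounds. One link of the chain in Lemma 6 resembles the quadratics with identity-plus-rank-one Hessian studied in [5, 13]. An auxiliary sequence driven by the noise appears in the analysis of stochastic mirror descent [8]. Lemma 7 uses such a sequence as a comparison point, with a separate weight for each block.

A known modification removes the superpolynomial behavior. Lee and Sidford [6] use the constants $\max\{L_i,L_{\rm avg}\}$ in their accelerated method. If these are used in (2) and in the sampling, then $p_{\min}\ge1/(2N)$, and (4) gives

$$\delta_k\le\frac{NL_{\rm avg}\|x^0-x^*\|^2+2N\delta_0}{k+1}.$$

Theorem 1 shows that without some such change, no guarantee polynomial in $N$ and $1/\epsilon$ is possible in terms of $D$.

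## 6 Conclusions

The level-set radius in the rate of Lipschitz-sampled BCD cannot be replaced by the initial distance. We have determined the cost of that replacement up to constant factors in the exponent. At a small fixed accuracy it is polynomial in $N$ without a regularizer and $\exp(\Theta(N^{1/4}))$ with one. At high accuracy it is exponential in $N$ in both cases.

These are worst-case statements. We have not optimized the absolute constants, and the examples have widely spread Lipschitz constants, as (4) shows they must. The lower bounds also apply to the inexact unit-step method of [3], since exact solutions meet its inexactness criterion. The upper bounds are proved only for exact solutions with the fixed metrics $L_iI$.
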